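# Minimax-Optimal Jacobians for the Inversion of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based inference for ODE parameters needs the derivatives of a numerical solution. Kersting et al. (2020a) estimate the Jacobian of a Gaussian ODE filter from values of the vector field alone, but their error bound does not vanish with the step size. We determine the accuracy that such values allow. Let the vector field have smoothness $s$, and let $r\ge2$ be the smaller of the state and parameter dimensions. From $B$ evaluations, the $k$-th parameter derivative of the filtering mean can be estimated with error $O((r^k/B)^{s-k})$ deterministically and $O((r^k/B)^{s-k+1/2})$ with randomization. The constants do not depend on the step size, the measurement variance or the dimensions. Both rates are optimal up to budgets of the order needed for exact differentiation, even among methods that use forward- and reverse-mode automatic differentiation.

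## 1. Introduction

Fitting an ordinary differential equation (ODE) to data takes many forward solves. Derivatives of the likelihood reduce their number, but are themselves expensive.

Kersting et al. (2020a) proposed a shortcut. They solve the ODE by Gaussian ODE filtering with step size $h$, and reuse the evaluations of the vector field to form an estimator $J$ of the Jacobian of the filtering mean $\boldsymbol m_\theta$. Their main result (their Theorem 2) is

$$\|J-D\boldsymbol m_\theta\|\le C(T)\big(\|\nabla_\theta x_\theta\|+h\big).\tag{1}$$

It assumes a vector field that is linear in $\theta$ and has bounded, Lipschitz first derivatives, a positive measurement variance, and a fixed cap on the number of time points. The first term in (1) is as large as the quantity being estimated. They suggest reducing this error at low overhead as future work. Later filter-based likelihoods use automatic differentiation instead (Tronarp et al., 2022), for which a full Jacobian costs a dimension-dependent multiple of a forward solve.

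**Contributions.** *Firstly*, we construct an estimator $\hat J$ that uses no more evaluations than $J$, uses no derivatives of the vector field, and has error $O(h)$ under the smoothness assumed in (1). The sensitivity term, the cap on the time points and the restriction on the measurement variance all disappear. This is a special case of Theorem 2, which covers every budget, smoothness and derivative order. *Secondly*, we prove matching lower bounds, sharp in both budget and dimension (Theorem 3). They also determine the complexity of sensitivity analysis for the exact ODE (Corollary 4).

## 2. Problem Setting

Consider

$$\dot x(t)=f(x(t),\theta),\qquad x(0)=x_0\in\mathbb R^d,\qquad t\in[0,T],\tag{2}$$

with $\theta\in\mathbb R^n$ and solution $x_\theta$. Put $r=\min\{d,n\}$. We adopt the structural assumption of Kersting et al. (2020a), and explain after Theorem 2 how to drop it.

**Assumption 1.** $f(x,\theta)=F(x)\theta$, where $F=[f_1,\dots,f_n]:\mathbb R^d\to\mathbb R^{d\times n}$.

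An *evaluation* returns $F(x)$ at a chosen point $x$. Our estimators use only evaluations. The lower bounds allow more general *calls*. For a chosen point $x$, order $j<s$ and vectors $a_0,\dots,a_j\in\mathbb R^d$, a call returns either

$$D^jF(x)[a_1,\dots,a_j]\qquad\text{or}\qquad a_0^\top D^jF(x)[a_1,\dots,a_{j-1},\,\cdot\,].$$

Calls include evaluations, Jacobian-vector products and vector-Jacobian products. Arithmetic is exact.

Vectors carry the Euclidean norm $|\cdot|$, and multilinear maps the operator norm. For an integer $s\ge1$, a map $G$ is *$(s,L)$-regular* on a convex set if $\|G\|\le L$ there and $G,DG,\dots,D^{s-1}G$ are $L$-Lipschitz. Let $\mathcal F$ be the class of all $F$ that are $(s,L)$-regular on $\mathbb R^d$.

Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $s,L,T$ and $|\theta|$.

## 3. Derivatives of the Gaussian ODE Filter

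### 3.1 The Filtering Mean

Let $h=T/N$ and $t_i=ih$. A priori, $\dot x$ is a Brownian motion of fixed scale $\sigma_{\rm dif}$ started at $y_0=f(x_0,\theta)$. The filter treats $y_i=f(p_i,\theta)$, where $p_i$ is the predictive mean, as a measurement of $\dot x(t_i)$ with variance $R\ge0$. Starting from $p_0=m_0=x_0$ and $v_0=y_0$, it computes

$$p_i=m_{i-1}+hv_{i-1},\quad m_i=p_i+h\alpha_i(y_i-v_{i-1}),\quad v_i=v_{i-1}+\beta_i(y_i-v_{i-1}).\tag{3}$$

Here $m_i$ and $v_i$ are the posterior means of $x(t_i)$ and $\dot x(t_i)$ given $y_1,\dots,y_i$. The scalar Kalman gains $h\alpha_i,\beta_i$ depend on neither $f$ nor $\theta$. The vector $\boldsymbol m_\theta$ stacks the $m_i$ at $M$ observation times on the grid.

**Lemma 1.** *Run (3) on arbitrary data $y_0,\dots,y_N$ in a vector space. For every $R\ge0$,*

$$m_i=x_0+t_iy_0+\sum_{j=1}^{i}W_{ij}(y_j-y_0),\qquad p_i=x_0+t_iy_0+\sum_{j=1}^{i-1}A_{ij}(y_j-y_0),\tag{4}$$

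*with $0\le W_{ij}\le h$ and $0\le A_{ij}\le 3h/2$. For $i\ge1$,*

$$p_{i+1}=p_i+h[\gamma_iy_i+(1-\gamma_i)v_{i-1}],\qquad v_i=\beta_iy_i+(1-\beta_i)v_{i-1},\tag{5}$$

*with $\gamma_i\in[0,3/2]$ and $\beta_i\in[0,1]$. If $hR\le\sigma_{\rm dif}^2T^2$, then $W_{Nj}\ge hj/(6N)$.*

*Proof.* See Supplement A. ∎

We set $W_{ij}$ and $A_{ij}$ to zero outside the ranges in (4).

### 3.2 What the Forward Solve Misses

Take $f_1(x)=(1+ax_2,0)^\top$, $f_2(x)=(0,1)^\top$, $x_0=0$, $\theta=(1,0)^\top$ and $R=0$. Then $p_j=(t_j,0)^\top$ and $F(p_j)=I$ for every $a$. Yet the first coordinate of $\partial m_N/\partial\theta_2$ is $aT^2/2$. Thus no function of the filter's own evaluations, $J$ included, is consistent in general. We must choose other evaluation points.

## 4. Bounds on the Approximation Error

**Assumption 2.** $F$ is $(s,L)$-regular on the unit ball around each of $p_0,\dots,p_N$.

The smoothness hypothesis of (1) implies Assumption 2 with $s=2$ and an $L$ independent of $h$ and $R$. Indeed, for globally Lipschitz $F$, the $p_j$ stay bounded by (4) and Grönwall's inequality.

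For estimates $\hat D_i$ of $D_\theta^km_i$, define

$$\operatorname{err}_k=\max_{i\le N}\ \sup_{|u|=1}\Big(\mathbb E\big|(\hat D_i-D^k_\theta m_i)[u,\dots,u]\big|^2\Big)^{1/2}.$$

The expectation is over the estimator's randomness. For a deterministic Jacobian estimator, this is the largest error in operator norm. Write

$$\delta_k(B)=\min\{1,r^k/B\},\qquad \delta_k(0)=1.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0\le k<s$. For all $d,n,N\ge1$, $R\ge0$ and $B\ge0$, Algorithm 1 uses at most $B$ evaluations and satisfies*

$$\operatorname{err}_k\le C\,\delta_k(B)^{s-k}\quad\text{in its deterministic version},$$

$$\operatorname{err}_k\le C\,\delta_k(B)^{s-k+1/2}\quad\text{in its randomized version}.$$

*The same run estimates all derivatives of lower order within these bounds.*

*Proof.* See Supplement B. ∎

The estimator $J$ uses $N+1$ evaluations. With this budget, the deterministic version gives

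$$\max_i\|\hat J_i-D_\theta m_i\|\le C\,(rh)^{s-1},\tag{6}$$

which replaces (1). The budget covers all evaluations, as the filter itself need not be run. Spending half of it on $k=0$ also recovers the filtering mean to $O(h^s)$.

Without Assumption 1, suppose that $f$ is jointly $(s,L)$-regular on the unit balls around the points $(p_j,\theta)$, and let an evaluation return $f(x,\vartheta)$ at a chosen pair. The same proof gives Theorem 2 with $n$ in place of $r$.

For the converse, let

$$\kappa=\lfloor r/2\rfloor,\qquad \rho=\binom{\kappa+k-1}{k}.$$

If $r\ge2$, then $cr^k\le\rho\le r^k$.

**Theorem 3.** *Let $r\ge2$, $1\le k<s$, $\theta\ne0$, $hR\le\sigma_{\rm dif}^2T^2$ and $B\le\rho N/4$. Consider any estimator that receives $F(p_0),\dots,F(p_N)$ for free and makes at most $B$ further calls, chosen adaptively. Then*

$$\sup_{F\in\mathcal F}\operatorname{err}_k\ge c\,\delta_k(B)^{s-k}\quad\text{if it is deterministic},$$

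$$\sup_{F\in\mathcal F}\operatorname{err}_k\ge c\,\delta_k(B)^{s-k+1/2}\quad\text{if it is randomized}.$$

*Both bounds hold already for the error at time $T$.*

*Proof.* See Supplement C. ∎

A restriction $B=O(r^kN)$ is necessary, because $\binom{r+k}{k}(N+1)$ evaluations give arbitrary accuracy by Lemma 6(b) below. Theorem 3 includes the budget $B=N+1$ of (6) when $r\ge10$ and $N\ge4$. For the exact solution, no restriction on the budget remains.

**Corollary 4.** *Let $r\ge2$, $1\le k<s$, $\theta\ne0$ and $0<\varepsilon\le c$. The least number of calls that determines $D_\theta^kx_\theta(T)$ with error $\varepsilon$ in the above sense, for all $F\in\mathcal F$, is*

$$\Theta\big(r^k\varepsilon^{-1/(s-k)}\big)\ \text{ deterministically},\qquad \Theta\big(r^k\varepsilon^{-1/(s-k+1/2)}\big)\ \text{ with randomization}.$$

*Evaluations alone attain both orders.*

Kersting et al. (2020a) present their analysis for $d=1$. This case is exceptional, since the unmodified forward solve then suffices.

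**Proposition 5.** *Let Assumptions 1 and 2 hold, with $d=1$, $f(x_0,\theta)\ne0$, $1\le k<s$ and $h\le c$. For every $R\ge0$, a deterministic estimator using only $F(p_0),\dots,F(p_N)$ has $\operatorname{err}_k\le Ch^{s-k}$.*

*Proofs.* See Supplement D. ∎

## 5. Gradient and Hessian Estimators

For data $\boldsymbol z$ with noise variance $\sigma^2$, the negative log-likelihood of Kersting et al. (2020a) is

$$E(\theta)=\tfrac12(\boldsymbol m_\theta-\boldsymbol z)^\top\Omega(\boldsymbol m_\theta-\boldsymbol z),\qquad\Omega=(\boldsymbol P+\sigma^2I)^{-1}.$$

The filtering covariance $\boldsymbol P$ does not depend on $\theta$. With $\boldsymbol w=\Omega(\boldsymbol m_\theta-\boldsymbol z)$, we therefore have

$$\nabla E=D\boldsymbol m_\theta^\top\boldsymbol w,\qquad \nabla^2E=D\boldsymbol m_\theta^\top\Omega D\boldsymbol m_\theta+\boldsymbol w^\top D^2\boldsymbol m_\theta.$$

Insert the deterministic estimates for $k=1$ and, if $s\ge3$, for $k=2$. We have $\|\Omega\|\le\sigma^{-2}$, and the derivatives of $m_i$ are bounded by (4) and Lemma 6(a). Theorem 2 thus gives

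$$|\hat\nabla E-\nabla E|\le C'\delta_1(B)^{s-1},\qquad \|\hat\nabla^2E-\nabla^2E\|\le C'\delta_2(B)^{s-2},$$

where $C'$ also depends on $M$, $\sigma$ and $|\boldsymbol m_\theta-\boldsymbol z|$.

## 6. The New Estimators

### 6.1 Algorithm

Put $\ell=s-k$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^d$ of degree at most $k$. For $X\in\mathcal P$, let $g(X)\in\mathcal P$ be the Taylor polynomial at $0$ of

$$u\mapsto f(X(u),\theta+u).$$

Let $\bar p_i,\bar m_i\in\mathcal P$ be the Taylor polynomials of $p_i,m_i$ in the parameter increment $u$. By the chain rule, they obey (3) with data $g(\bar p_i)$. The algorithm approximates a whole block of these data from a bounded number of values of $g$, however many steps the block contains.

**Algorithm 1.**

1. Set $Q=\lfloor B/((C_s+2)(k+1)r^k)\rfloor$ and $H=T/Q$, with $C_s$ from Lemma 7. If $Q=0$ or $H$ exceeds the constant $H_0\le1$ of Supplement B, return the constant polynomial $x_0$.
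2. Split $\{1,\dots,N\}$ into at most $Q$ consecutive blocks $I_b$ of size at most $\lceil N/Q\rceil$, with first indices $i_b$. Let $\tilde g$ be the finite-difference approximation of $g$ from Lemma 6(b), with accuracy $\eta=H^{\ell+1}$.
3. Set $\hat y_0=\tilde g(x_0)$. Write $\hat p_i,\hat m_i,\hat v_i$ for the output of (3) on the data $\hat y$. For each block in turn:
   - Set $S_b=\sum_{b'<b}|I_{b'}|A_{i_b\iota_{b'}}\tilde\Delta_{b'}$.
   - Compute $(\hat y_j)_{j\in I_b}$ by Lemma 7, with $Z=\hat p_{i_b}+S_b$ and $V=\hat v_{i_b-1}$.
   - In the deterministic version, set $\iota_b=i_b$ and $\tilde\Delta_b=0$. In the randomized version, draw $\iota_b$ independently and uniformly from $I_b$, and set $\tilde\Delta_b=\tilde g(\hat p_{\iota_b}+S_b)-\hat y_{\iota_b}$.
4. Return $m_i^*=\hat m_i+\sum_b|I_b|W_{i\iota_b}\tilde\Delta_b$.

The estimate $\hat D_i$ is the $k$-th derivative of the returned polynomial.

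### 6.2 Computational Cost

There are at most $(C_s+2)Q$ values of $\tilde g$. Each costs $\binom{r+k}{k}\le(k+1)r^k$ evaluations, so the budget is respected. The sums in steps 3 and 4 come from a second copy of (3), started at zero and fed $|I_b|\tilde\Delta_b$ at index $\iota_b$ and zero elsewhere. For $k=1$, the arithmetic cost is $O((N+B)dn)$. At $B=N+1$, this is the order of the cost of reading the evaluations that enter $J$.

## 7. Related and Future Work

**Probabilistic numerical methods.** Our starting point is Kersting et al. (2020a). The filter and its convergence are studied by Schober et al. (2019) and Kersting et al. (2020b). Our proofs need no convergence theorem for it. Tronarp et al. (2022) and Wu and Lysy (2023) construct other filter-based likelihoods.

**Sensitivity analysis.** Sapienza et al. (2024) review the standard methods. Differentiating every filter step takes order $rN$ calls for a Jacobian, whereas Theorem 2 reaches accuracy $\varepsilon$ with $O(r\varepsilon^{-1/(s-1)})$ evaluations for every $N$. Eriksson et al. (2021) obtain second-order sensitivities by postprocessing a solve, using the exact state Jacobian at each step. Reverse mode computes a single gradient without the factor $r$. This is consistent with Theorem 3, which concerns the full Jacobian. Finite differences inside a solver go back to Bock (1981), and Taylor propagation is standard (Griewank and Walther, 2008).

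**Information-based complexity.** For the exact solution and $k=0$, the exponents $s$ and $s+1/2$ are due to Kacewicz (1984) and Heinrich and Milla (2008). Heinrich (2013) treats Banach spaces, and Daun and Heinrich (2014) approximate entire parametric solution families. For the exact ODE, the upper exponents in Corollary 4 can also be obtained by applying such methods to the variational equations. Our Monte Carlo defect correction comes from this literature. So do bump functions, averaging over a prior and conditioning on adaptive information (Bakhvalov, 1959; Traub et al., 1988). To our knowledge, the lower bounds with the sharp factor $r^k$ are new, as are the upper bounds for the filter's own derivatives, uniform in $h$ and $R$.

**Compression of time steps.** Lemma 7 uses Picard iteration and interpolation. The underlying idea, that a few Runge–Kutta stages can imitate many steps to a given order, appears in Butcher (2016) and in multi-revolution methods (Calvo et al., 2004).

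### Future Work

We have treated the once-integrated prior with fixed hyperparameters and have run no experiments. Rounding errors limit the accuracy of finite differences, and our $C_s$ grows very quickly with $s-k$. A practical implementation at high smoothness would have to address both.

## 8. Concluding Remarks

For $r\ge2$, the evaluations made by a Gaussian ODE filter do not determine its Jacobian. The same number of evaluations, placed differently, gives a convergent estimator. Theorems 2 and 3 identify the optimal trade-off between evaluations and accuracy, including its dependence on dimension.

## A. Proof of Lemma 1

The claims concern scalar coefficients, so it suffices to treat scalar data. Fix $i\ge1$, and put $\lambda=R/(\sigma_{\rm dif}^2h)$ and $\Gamma=(\min\{a,b\})_{1\le a,b\le i}$. The prior covariance of $(\dot x(t_a))_{1\le a\le i}$ is $\sigma_{\rm dif}^2h\Gamma$. Hence the posterior mean of $(\dot x(t_a)-y_0)_a$ is $G(y_a-y_0)_a$, where

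$$G=(I+\lambda\Gamma^{-1})^{-1}.$$

The matrix $\Gamma^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Thus $I+\lambda\Gamma^{-1}$ is a symmetric, strictly diagonally dominant M-matrix, and $G$ is symmetric with nonnegative entries. Since $(I+\lambda\Gamma^{-1})\mathbf 1\ge\mathbf 1$, the row and column sums of $G$ are at most $1$.

The posterior mean of $\dot x$ is linear between grid points and constant after $t_i$. Integrating it gives (4), with

$$W_{i,\cdot}=h(1,\dots,1,\tfrac12)G,\qquad A_{i+1,\cdot}=h(1,\dots,1,\tfrac32)G.$$

The bounds on the weights follow. Recursion (3) gives (5) with $\gamma_i=\alpha_i+\beta_i$. Comparing coefficients of $y_i$ shows that $\beta_i=G_{ii}$ and $h\gamma_i=A_{i+1,i}$, which gives their ranges.

Finally, let $i=N$ and $q=G\mathbf 1$, and suppose that $\lambda\le N^2$. If $\lambda=0$, then $q=\mathbf 1$. Otherwise,

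$$\lambda q_j=\sum_{a=1}^N\min\{j,a\}(1-q_a).$$

All terms are nonnegative, so $q_j$ is nondecreasing in $j$. Since $\min\{j,a\}\ge ja/N$, we have $q_j\ge jq_N/N$. Moreover, $\lambda q_N\ge(1-q_N)N^2/2$, so $q_N\ge1/3$. In both cases $W_{Nj}\ge hq_j/2\ge hj/(6N)$. ∎

## B. Proof of Theorem 2

We first establish the regularity of $g$, then treat one block, and finally propagate the errors.

### B.1 Preliminary lemmas

Write $X=X^0+\dots+X^k$ for the decomposition of $X\in\mathcal P$ into homogeneous parts. For a unit vector $u$, set

$$\pi_uX=(X^0,X^1(u),\dots,X^k(u)),\qquad |X|_u=|\pi_uX|,\qquad\|X\|=\sup_{|u|=1}|X|_u.$$

Each $|\cdot|_u$ is a Hilbert seminorm. Let $\mathcal B_j=\{X:\|X-\bar p_j\|\le1/2\}$.

**Lemma 6.** *There is a constant $\Lambda$ such that the following hold on every $\mathcal B_j$.*

*(a) The map $g$ is $(\ell,\Lambda)$-regular, and $|g(X)-g(X')|_u\le\Lambda|X-X'|_u$ for all unit $u$.*

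*(b) For every $\eta>0$, a value $\tilde g(X)$ with $\|\tilde g(X)-g(X)\|\le\eta$ can be computed from $\binom{r+k}{k}$ evaluations.*

*Proof.* (a) The map $f$ is jointly $(s,C)$-regular on the unit ball around $(p_j,\theta)$. We have $g(X)^0=f(X^0,\theta)$, and for $1\le a\le k$,

$$g(X)^a(u)=\sum_{b=1}^a\frac1{b!}\sum_{\substack{a_1+\dots+a_b=a\\a_1,\dots,a_b\ge1}}D^bf(X^0,\theta)[Z_{a_1},\dots,Z_{a_b}],\tag{7}$$

where $Z_1=(X^1(u),u)$ and $Z_a=(X^a(u),0)$ for $a\ge2$. This is $D_xf(X^0,\theta)X^a(u)$ plus terms involving only parts of degree below $a$. Induction on $a$, using (4) and the discrete Grönwall inequality, therefore gives $|\bar p_j^a(u)|\le C$ for $1\le a\le k$. Hence the $Z_a$ are bounded on $\mathcal B_j$.

Formula (7) expresses $\pi_ug(X)$ as a function of $\pi_uX$. Every $D^bf(\cdot,\theta)$ with $b\le k$ is $(\ell,C)$-regular. By the product rule, so is this function on the ball of radius $1/2$ around $\pi_u\bar p_j$, uniformly in $u$. This gives the seminorm estimate. Taking the supremum over $u$ gives regularity in $\|\cdot\|$.

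(b) If $n\le d$, interpolate $u\mapsto f(X(u),\theta+u)$ by a polynomial of degree $k$ at the unisolvent nodes $\tau\nu$, where $\nu\in\mathbb N_0^n$ and $|\nu|_1\le k$. If $d<n$, interpolate $F$ at the nodes $X^0+\tau\nu$, where $\nu\in\mathbb N_0^d$ and $|\nu|_1\le k$, and use the interpolant in place of $F$ in the definition of $g$. This second case is the only use of linearity in $\theta$.

In either case the Taylor remainder at the nodes is at most $C''\tau^{k+1}$. Rescaling the nodes shows that, for small $\tau$, each coefficient has error at most $C''\tau$. Here $C''$ may depend on $d$ and $n$, but is uniform in $F$ and $X$. Choose $\tau$ small enough. ∎

### B.2 Bound on the defect in one block

Let $I$ be a block with first index $i_0$ and $(|I|-1)h\le H$. Given $Z,V\in\mathcal P$ and data $Y=(Y_j)_{j\in I}$, let $\Phi_i(Y)$ be the value of $p_i$ produced by (5) from $p_{i_0}=Z$ and $v_{i_0-1}=V$.

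**Lemma 7.** *There are constants $H_0,C_1$, and a number $C_s$ depending only on $s$, with the following property. Suppose that $H\le H_0$, $\eta=H^{\ell+1}$, $\|Z-\bar p_{i_0}\|\le1/4$ and $\|V\|\le\Lambda+1$. Then $C_s$ values of $\tilde g$ suffice to compute $Y$ such that, for all $i\in I$,*

$$\Phi_i(Y)\in\mathcal B_{i_0},\qquad\|g(\Phi_i(Y))-Y_i\|\le C_1H^\ell.$$

*Proof.* In (5), each $v_i$ is a convex combination of $V$ and the data, and $|\gamma_i|+|1-\gamma_i|\le2$. Hence there are known scalars $a_i,a_{ij}$ with

$$\Phi_i(Y)=Z+H\Big(a_iV+\sum_{j\in I}a_{ij}Y_j\Big),\qquad |a_i|+\sum_j|a_{ij}|\le2.\tag{8}$$

We construct $Y^{(0)},\dots,Y^{(\ell)}$ of the form

$$Y^{(\nu)}_j=\sum_{a=1}^{D_\nu}c_{ja}w_a,\qquad\|w_a\|\le\Lambda+1,$$

where $D_\nu$ and the scalars $|c_{ja}|$ are bounded in terms of $\nu$ alone. Start with $Y^{(0)}=0$ and $D_0=0$.

Given $Y^{(\nu)}$ with $\nu<\ell$, put $w_0=V$. By (8),

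$$\Phi_i(Y^{(\nu)})=Z+H\sum_{a=0}^{D_\nu}\zeta_{ia}w_a,$$

where all $\zeta_i$ lie in a centred cube that depends only on $\nu$. On this cube define

$$\psi(\zeta)=g\Big(Z+H\sum_a\zeta_aw_a\Big).$$

For small $H_0$, the argument lies in $\mathcal B_{i_0}$. Since $D^\nu g$ is Lipschitz, $\psi$ is within $CH^{\nu+1}$ of its Taylor polynomial of degree $\nu$.

Fix $D_{\nu+1}=\binom{D_\nu+1+\nu}{\nu}$ nodes in the cube that are unisolvent for degree $\nu$, with Lagrange polynomials $\mathcal L_a$. Compute $\psi$ at these nodes with $\tilde g$ in place of $g$, and call the results $w'_a$. Set

$$Y_i^{(\nu+1)}=\sum_a\mathcal L_a(\zeta_i)w_a'.$$

This has the required form. Interpolation reproduces the Taylor polynomial, and $\sum_a|\mathcal L_a|$ is bounded on the cube in terms of $\nu$. Therefore

$$\|Y_i^{(\nu+1)}-g(\Phi_i(Y^{(\nu)}))\|\le CH^{\nu+1}.\tag{9}$$

For small $H_0$, (8) also places $\Phi_i(Y^{(\nu+1)})$ in $\mathcal B_{i_0}$. Let $\epsilon_\nu=\max_i\|g(\Phi_i(Y^{(\nu)}))-Y_i^{(\nu)}\|$, so that $\epsilon_0\le\Lambda$. By (9), successive iterates differ by at most $\epsilon_\nu+CH^{\nu+1}$. Then (8) and (9) give

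$$\epsilon_{\nu+1}\le2\Lambda H(\epsilon_\nu+CH^{\nu+1})+CH^{\nu+1}.$$

Thus $\epsilon_\ell\le C_1H^\ell$. Take $Y=Y^{(\ell)}$ and $C_s=D_1+\dots+D_s$. ∎

### B.3 Proof of the theorem

If the algorithm stops in step 1, then $B\le Cr^k$. The claim follows because $\|\bar m_i-x_0\|\le C$ by (4) and Lemma 6(a). Otherwise $H\le C\delta_k(B)$, and every block satisfies $(|I_b|-1)h\le H$.

For $j\in I_b$, put $X_j=\hat p_j+S_b$ and $\Delta_j=g(X_j)-\hat y_j$. Note that $X_j=\Phi_j(\hat y)$ in the application of Lemma 7. Subtracting two instances of (4) gives, for $i\in I_b$,

$$X_i-\bar p_i=\sum_{j=1}^{i-1}A_{ij}[g(X_j)-g(\bar p_j)]+\mathcal R_i,\qquad \mathcal R_i=S_b-\sum_jA_{ij}\Delta_j+O(\eta),\tag{10}$$

$$m_i^*-\bar m_i=\sum_jW_{ij}[g(X_j)-g(\bar p_j)]+\sum_{b'}\Big(|I_{b'}|W_{i\iota_{b'}}\tilde\Delta_{b'}-\sum_{j\in I_{b'}}W_{ij}\Delta_j\Big)+O(\eta).\tag{11}$$

The $O(\eta)$ terms come from $\hat y_0$.

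*A bound for every realization.* We claim that, in both versions,

$$\|X_j-\bar p_j\|\le C_2H^\ell,\qquad\|\Delta_j\|\le C_1H^\ell\qquad(1\le j\le N).\tag{12}$$

With $C_2$ as specified below, decrease $H_0$ so that $C_2H_0^\ell\le1/4$ and $C_1H_0^\ell\le1$.

Suppose that (12) holds for $j<i$. Then $X_j\in\mathcal B_j$ and $\|\hat y_j\|\le\Lambda+1$ for these $j$. Since also $\|\hat y_0\|\le\Lambda+1$, (5) gives $\|\hat v_j\|\le\Lambda+1$ for $0\le j<i$. By Lemma 1, $\|\mathcal R_j\|\le C_3H^\ell$ for $j\le i$, where $C_3$ depends only on $C_1$ and $T$. Grönwall's inequality applied to (10) gives the first bound at $i$, with $C_2=C_3e^{3\Lambda T/2}$. The hypotheses of Lemma 7 now hold for the block containing $i$, which gives the second bound.

Inserting (12) into (11) yields $\|m_i^*-\bar m_i\|\le CH^\ell$. This proves the deterministic statement.

*The gain from randomization.* Let $i\in I_b$. By (5), $\sum_j|A_{ij}-A_{i_bj}|\le2H$. Also $\|\tilde\Delta_{b'}-\Delta_{\iota_{b'}}\|\le\eta$. With (12), this gives

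$$\mathcal R_i=\sum_{b'<b}\Big(|I_{b'}|A_{i_b\iota_{b'}}\Delta_{\iota_{b'}}-\sum_{j\in I_{b'}}A_{i_bj}\Delta_j\Big)+O(H^{\ell+1}).$$

The defects in $I_{b'}$ are determined before $\iota_{b'}$ is drawn, so the summands are martingale differences. A summand vanishes if $|I_{b'}|=1$. Otherwise $|I_{b'}|h\le2H$, and its norm is at most $CH^{\ell+1}$. There are at most $T/H$ summands. Orthogonality in the Hilbert seminorm gives

$$\mathbb E|\mathcal R_i|_u^2\le CH^{2\ell+1}.$$

Apply the seminorm $(\mathbb E|\cdot|_u^2)^{1/2}$ to (10). Lemma 6(a), Minkowski's inequality and Grönwall's inequality bound $X_i-\bar p_i$ by $CH^{\ell+1/2}$ in this seminorm. This controls the first sum in (11). The martingale argument, with $W_{ij}$ in place of $A_{i_bj}$, controls the second. Hence

$$(\mathbb E|m_i^*-\bar m_i|_u^2)^{1/2}\le CH^{\ell+1/2}$$

for all $i$ and all unit $u$. ∎

## C. Proof of Theorem 3

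### C.1 A family of vector fields

Translate the state and rotate the parameter so that $x_0=0$ and $\theta=|\theta|e_1$. We give the construction for $L=2$ and $|\theta|=1$. In general, use $\frac L2F(x/\omega)$ with $\omega=L|\theta|/2$, and decrease $\epsilon_0$ below. The filter for this field at $\vartheta$ is $\omega$ times the filter for $F$ at $\vartheta/|\theta|$, so only constants change.

There are $N'=\lceil3N/4\rceil$ indices in $(N/4,N]$. Put

$$Q=\max\{1,\lceil3B/\rho\rceil\}\le N',\qquad N_0=\lfloor N'/Q\rfloor,\qquad H=N_0h.$$

Then $3T/(8Q)\le H\le T$ and $1/Q\ge c\,\delta_k(B)$. Among these indices choose $Q$ disjoint blocks $I_b$ of $N_0$ consecutive indices. Let $c_b$ be the mean of the times in $I_b$.

Let $\mathcal U$ be the space of homogeneous polynomial maps $U(u)=\sum_{|\nu|_1=k}U_\nu u^\nu$ from $\mathbb R^\kappa$ to $\mathbb R^\kappa$. It has dimension $\kappa\rho$. Equip it with the Euclidean norm $|U|^2=\sum_\nu|U_\nu|^2$, and put $\|U\|_\infty=\sup_{|u|=1}|U(u)|$. Then

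$$\|U\|_\infty\le|U|,\qquad |U_\nu|\le C\|U\|_\infty.\tag{13}$$

The first bound follows from Cauchy–Schwarz and $\sum_\nu u^{2\nu}\le|u|^{2k}$. For the second, restrict $U$ to the at most $k$ variables in $u^\nu$. Interpolation then expresses $U_\nu$ as a combination of at most $C$ values of $U$ on the unit sphere, with weights bounded by $C$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. For $U_1,\dots,U_Q\in\mathcal U$, define

$$\Psi(\tau,\xi)=\epsilon_0H^s\sum_{b=1}^Q\phi\Big(\frac{\tau-c_b}H\Big)\,\phi\Big(\frac{|\xi|^2}{H^2}\Big)\,U_b\Big(\frac\xi H\Big).$$

Write $x=(w,\xi,\dots)$ and $\vartheta=(\vartheta_1,\vartheta',\dots)$ with $w,\xi,\vartheta'\in\mathbb R^\kappa$, and set

$$F(x)\vartheta=\big(\vartheta_1[e_1+\Psi(w_1,\xi)],\ \vartheta',\ 0\big).$$

This family has three properties.

*Regularity.* Suppose that all $\|U_b\|_\infty\le1$. By polarization, the derivatives of $U_b$ on the unit ball are bounded independently of $\kappa$. The same holds for the derivatives of $\phi(|\xi|^2)$. The summands of $\Psi$ have disjoint supports, so $\|D^j\Psi\|\le C\epsilon_0H^{s-j}$ for $j\le s$. Hence $F\in\mathcal F$ for a small constant $\epsilon_0$.

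*Information.* Since $\Psi(\tau,0)=0$, the filter at $\theta$ has $p_j=t_je_1$, and the free evaluations do not depend on the $U_b$. The map $\Psi$ has $\kappa$ components and depends on $\kappa+1$ coordinates. A call therefore reveals at most $2\kappa$ linear functionals of a single $U_b$. Let $\Pi_b$ be the orthogonal projector in $\mathcal U$ onto the common kernel of the functionals of $U_b$ revealed during a run. In every run,

$$\sum_b\operatorname{tr}\Pi_b\ge Q\kappa\rho-2\kappa B\ge Q\kappa\rho/3.\tag{14}$$

*The derivative.* Take $\vartheta=\theta+\varepsilon(0,u,0)$, and let $\varepsilon\to0$ with everything else fixed. By (4), the $\xi$-component of $p_j$ is exactly $\varepsilon t_ju$, and its $w$-component tends to $t_je_1$. For $j\in I_b$, the value of $\Psi$ at $p_j$ is therefore

$$\varepsilon^k\epsilon_0H^\ell t_j^k\,\phi\Big(\frac{t_j-c_b}H\Big)U_b(u)+o(\varepsilon^k).$$

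At the remaining grid points it vanishes for small $\varepsilon$. By (4), the $w$-component of the $k$-th derivative of $m_N$ in direction $(0,u,0)$ is

$$k!\sum_b\mu_bU_b(u),\qquad \mu_b=\epsilon_0H^\ell\sum_{j\in I_b}W_{Nj}t_j^k\,\phi\Big(\frac{t_j-c_b}H\Big)\ge cH^{\ell+1}.\tag{15}$$

For the inequality, note that $t_j\ge T/4$, that $W_{Nj}\ge h/24$ by Lemma 1, and that $\phi=1$ at no fewer than $N_0/3$ of the indices.

Let $\mathcal E$ be the estimator's worst-case error at time $T$. By (15) and the interpolation used for (13), it yields an estimate of each coefficient $\sum_b\mu_bU_{b,\nu}$ with root-mean-square error at most $C\mathcal E$, whenever all $\|U_b\|_\infty\le1$.

### C.2 Deterministic estimators

Run the estimator with all $U_b=0$. By (14), some element $e$ of the standard orthonormal basis of $\mathcal U$ satisfies $\sum_b\langle e,\Pi_be\rangle\ge Q/3$.

The choices $(U_b)_b=(\Pi_be)_b$ and $(U_b)_b=(-\Pi_be)_b$ are admissible by (13). By induction over the calls, both produce the same answers as the zero choice, and hence the same output. For these two choices, the $e$-coordinate of $\sum_b\mu_bU_b$ is $\pm\sum_b\mu_b\langle e,\Pi_be\rangle$. Each inner product is nonnegative, so

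$$\mathcal E\ge cQH^{\ell+1}\ge cQ^{-\ell}\ge c\,\delta_k(B)^\ell.$$

### C.3 Randomized estimators

Let $\Xi\in\mathcal U$ have independent $\mathcal N(0,\varsigma^2/\kappa)$ coordinates. We first show that

$$\mathbb E\|\Xi\|_\infty^4\le C\varsigma^4.\tag{16}$$

Order the variables within each monomial. This writes $a^\top\Xi(u)$ as a $(k+1)$-linear form evaluated at $(a,u,\dots,u)$. At any fixed unit vectors, this form is Gaussian with variance at most $\varsigma^2/\kappa$. Its norm is at most twice its maximum over a product of $1/(2k+2)$-nets of the sphere, each of size at most $(4k+5)^\kappa$. Thus

$$\mathbb P(\|\Xi\|_\infty>2\varsigma t)\le2\big[(4k+5)^{k+1}e^{-t^2/2}\big]^\kappa,$$

and integration gives (16). Choose the constant $\varsigma$ small enough that $\mathbb P(\|\Xi\|_\infty\le1)\ge1/2$.

Under the prior $\mathbb P$, let the $U_b$ be independent copies of $\Xi$ conditioned on $\|\Xi\|_\infty\le1$. Let $\mathbb P_b$ be the same prior, except that $U_b$ is not conditioned. Fix the estimator's random seed. On inputs outside $\mathcal F$, extend it in any way that makes at most $B$ calls. Let $\mathcal T$ be the transcript of calls and answers.

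Each call is determined by the earlier answers and observes linear functionals of one $U_b$. Induction over the calls therefore gives two facts:

- Under each of these priors, the $U_b$ are conditionally independent given $\mathcal T$.
- Under $\mathbb P_b$, the conditional law of $U_b$ is Gaussian with covariance $(\varsigma^2/\kappa)\Pi_b$.

Let $\hat U_b(\mathcal T)$ be a version of the conditional mean of $U_b$ under $\mathbb P$ with $\|\hat U_b\|_\infty\le1$ for every transcript. The prior $\mathbb P$ is $\mathbb P_b$ conditioned on an event of probability at least $1/2$. Hence

$$\mathbb E_b|U_b-\hat U_b|^2\ge\frac{\varsigma^2}\kappa\,\mathbb E_b\operatorname{tr}\Pi_b\ge\frac{\varsigma^2}{2\kappa}\,\mathbb E\operatorname{tr}\Pi_b.$$

On the complementary event $\|U_b\|_\infty>1$, (13) gives $|U_b-\hat U_b|^2\le C\rho\|U_b\|_\infty^4$. By (16),

$$\mathbb E_b|U_b-\hat U_b|^2\le\mathbb E|U_b-\hat U_b|^2+C\rho\varsigma^4.$$

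Sum over $b$ and use (14). After decreasing $\varsigma$ if necessary,

$$\sum_b\mathbb E|U_b-\hat U_b|^2\ge Q\rho\,(\varsigma^2/6-C\varsigma^4)\ge cQ\rho.$$

By conditional independence, every estimate of $\sum_b\mu_bU_b$ from $\mathcal T$ has mean squared error under $\mathbb P$ at least

$$\sum_b\mu_b^2\,\mathbb E|U_b-\hat U_b|^2\ge c\rho QH^{2\ell+2}.$$

This holds for every seed, and so also on average over seeds. On the other hand, the $\rho$ coefficient estimates from C.1 have total mean squared error at most $C\rho\mathcal E^2$. Therefore

$$\mathcal E^2\ge cQH^{2\ell+2}\ge c\,\delta_k(B)^{2\ell+1}.\qquad∎$$

## D. Proofs of Corollary 4 and Proposition 5

### D.1 Proof of Corollary 4

Let $F\in\mathcal F$ and $R=0$. The Taylor polynomial $\bar x(t)$ of $u\mapsto x_{\theta+u}(t)$ solves $\dot{\bar x}=g(\bar x)$. As in Lemma 6(a), formula (7) and Grönwall's inequality give $\|\bar x(t)-x_0\|\le C$. The same formula shows that $g$ is bounded by $C$ and $C$-Lipschitz on a ball containing all $\bar x(t)$ and $\bar p_j$. In particular, $t\mapsto g(\bar x(t))$ is $C$-Lipschitz.

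For $R=0$, we have $G=I$ in Supplement A. The sums in (4) are then Riemann sums, up to endpoint terms of size $O(h)$. Hence the values $\bar x(t_i)$ satisfy both equations in (4), with data $g(\bar x(t_j))$, up to $O(h)$. Grönwall's inequality gives $\|\bar m_N-\bar x(T)\|\le Ch$, uniformly over $\mathcal F$.

The minimax errors for $D_\theta^km_N$ and $D_\theta^kx_\theta(T)$ thus differ by at most $Ch$. Fix $B$ and let $N\to\infty$ in Theorems 2 and 3. The minimax errors for the exact solution are then $\Theta(\delta_k(B)^\ell)$ and $\Theta(\delta_k(B)^{\ell+1/2})$. Solving for $B$ proves the claim. ∎

### D.2 Proof of Proposition 5

We first show that $p_0,\dots,p_{s-1}$ are distinct. We have $p_1=x_0+hy_0$ with $y_0\ne0$. Suppose that $|p_j-x_0|\le2jh|y_0|$ for $j\le i<s$. For small $h$, the Lipschitz bound gives $|y_j-y_0|\le|y_0|/4$ for these $j$. By (5),

$$|p_{i+1}-p_i-hy_0|\le h|y_0|/2.$$

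This continues the induction and shows that the first $s$ points are strictly monotone.

By (5), all steps have length at most $Ch$. The set $\{p_0,\dots,p_N\}\subset\mathbb R$ therefore has no gap longer than $Ch$. So each $p_j$ belongs to a group of $s$ distinct evaluation points of diameter at most $Ch$. Let $\hat F_j$ interpolate $F$ at this group with degree below $s$.

For a unit vector $u$, apply Rolle's theorem to the scalar function $(\hat F_j-F)u$. Each of its derivatives of order below $s$ has a zero in the convex hull of the group. Its derivative of order $s-1$ is $L$-Lipschitz. Repeated integration gives

$$\|D^a(\hat F_j-F)(p_j)\|\le Ch^{s-a},\qquad a<s.$$

Now run (3) in $\mathcal P$, using $\hat F_j$ in place of $F$ in the definition of $g$ at step $j$. Since $\hat F_j(p_j)=F(p_j)$, the parts of degree zero are exact. The derivatives that enter (7) are thus taken at $p_j$ and have error at most $Ch^{s-k}$. Induction on the degree, with (4) and Grönwall's inequality at each degree, bounds the error in every homogeneous part of $\bar p_i$ and $\bar m_i$ by $Ch^{s-k}$. ∎
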